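\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesectiondis}{\arabic{section}.}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{lemA}{Lemma A.1}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{asm}{Assumption (P)}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Securing Recent Messages at Shannon Capacity on a Multiple Access Wiretap Channel with Positive Secrecy Rates: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a slotted two user discrete memoryless multiple access wiretap channel with independent uniform messages, on which both users can have a positive secrecy rate. Shah and Sharma showed that the whole Shannon capacity region is achievable while any fixed number of recent messages stay jointly secret from the eavesdropper. We give a short proof. Each user sends one key with a wiretap code and from then on reuses it periodically. A four line computation shows that the recent messages never leak more than the key did. The error and leakage bounds are uniform in time, the result also holds with strong secrecy, and the positivity assumption is necessary. The same computation covers a block fading Gaussian channel, provided that the gains are known to the transmitters and each user's link to the receiver is, with positive probability, better than its link to the eavesdropper.
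\end{abstract}

Wyner \cite{wyner} showed that channel noise can hide a message from an eavesdropper (Eve) while the intended receiver (Bob) still decodes it. The Gaussian case was solved in \cite{leung}, and Tekin and Yener \cite{tekin} studied the multiple access channel (MAC) with a wiretapper (MAC-WT). These papers use weak secrecy, in which the leakage from $n$ channel uses is $o(n)$. Strong secrecy, in which it is $o(1)$, is obtained for one user in \cite{csiszar} and for the MAC-WT in \cite{yassaee}.

Hiding all the transmitted data jointly costs rate. The cost can vanish when only a part of the data has to be hidden at a time, because the rest then acts as randomization. This is the principle of secure multiplex coding \cite{kobayashi}, weakly secure network coding \cite{bhattad} and symbol secrecy \cite{calmon}. Mansour, Schaefer and Boche \cite[Sec.~III-B]{mansour} illustrate it in Shannon's cipher system, where a short key encrypts the first message and each message encrypts the next.

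For slotted channels, earlier messages serve as keys in \cite{sps} (one user) and \cite{ssmac} (two users), and each message is secured separately. Shah and Sharma then secured a whole window of recent messages, for one user in \cite{sssingle} and for the MAC-WT in \cite{ss}. The main theorem of \cite{ss} says that, given a wiretap code of positive rates, the secrecy-rate region under this criterion is the Shannon capacity region of the MAC. Their scheme splits every slot into a wiretap part and an encrypted part, raises the rate gradually, and takes keys from a buffer of old messages. A key is thus a message that was itself encrypted by an older one. The resulting dependence between slots is handled by an induction and by two long lemmas on conditional mutual information.

In this paper we prove that theorem without creating this dependence. Each user sends a single key, as long as one window, and then uses it as a periodic pad. The ciphertexts are independent of the key, and given the ciphertexts, the messages of any window are equivalent to the key. Hence a window is as secret as the key. The proof needs no induction, buffer or splitting of slots. Its only inputs are the two codes from which \cite{ss} also starts: an ordinary MAC code and a wiretap code of some positive rates. It also avoids the growth of the error bound with time that is noted in \cite{sssingle}.

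The ingredients are old. The periodic pad is the Vigen\`ere cipher, and the independence we use is that of the one-time pad \cite{shannon} with message and key exchanged. Storing securely transmitted bits for later use as a pad appears in \cite{khalil,gungor}. The use of other messages as protection is the principle recalled above. Our contribution is to observe that these reduce the theorem of \cite{ss} to one estimate.

Section \ref{sec:model} gives the model, and Section \ref{sec:main} contains the complete proof of the main theorem. Two supplements follow. Section \ref{sec:grow} gives a scheme that does not need the window length in advance, and Section \ref{sec:fading} treats fading with gains known to the transmitters. Conclusions are in Section \ref{sec:concl}. The Appendix restates the estimate in the form used by the supplements.

We write $\oplus$ for bitwise addition modulo 2 and take logarithms to base 2. A superscript $(i)$ names a user, and dropping it gives the pair, as in $W_t=(W_t^{(1)},W_t^{(2)})$. For a set $S$ of slots, $W_S=(W_t)_{t\in S}$. Also $Z_{1:k}=(Z_1,\ldots,Z_k)$.

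\section{Multiple Access Wiretap Channel}
\label{sec:model}

The channel is memoryless, with finite alphabets and transition probabilities $p(y,z|x_1,x_2)$. User $i$ chooses $x_i$, Bob sees $y$ and Eve sees $z$. The users have independent private randomness. There is no feedback, and no key is shared beforehand.

A slot consists of $n$ channel uses. At the start of slot $t$, user $i$ receives a message $W_t^{(i)}$. As in \cite{ss}, all messages are independent and uniform. The input block $X_t^{(i)}$ is a function of the user's private randomness and its messages so far, and the output blocks are $Y_t$ and $Z_t$. At the end of slot $t$, Bob forms an estimate $\widehat W_t$ from $Y_{1:t}$.

\textit{Leakage}: Two criteria at time $k$ are considered in \cite{ss}. The first protects each message pair, however old:
\begin{equation}
I(W_l;Z_{1:k})\le n\epsilon,\qquad l=1,\ldots,k. \label{eq:single}
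\end{equation}
The second fixes an integer $N\ge0$ and protects the window $S=\{t\ge 1: k-N\le t\le k\}$, even if one user's current codeword is disclosed:
\begin{align}
I(W_S^{(1)};Z_{1:k}\mid X_k^{(2)})&\le n\epsilon,\nonumber\\
I(W_S^{(2)};Z_{1:k}\mid X_k^{(1)})&\le n\epsilon,\nonumber\\
I(W_S;Z_{1:k})&\le n\epsilon. \label{eq:window}
\end{align}
The rates in \cite{ss} are those reached after a number of initial slots that does not depend on $n$. We use the same convention.

\begin{defn}
A pair $(R_1,R_2)$ is \emph{achievable} under a criterion if there is an integer $\lambda$ such that, for every $\epsilon>0$ and all large $n$, some scheme has the following properties in every slot $k>\lambda$: the message $W_k^{(i)}$ has $\lfloor nR_i\rfloor$ bits, $\Pr(\widehat W_k\ne W_k)\le\epsilon$, and the criterion holds. Messages in the first $\lambda$ slots may be shorter or empty. The \emph{secrecy-rate region} is the closure of the set of achievable pairs.
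\end{defn}

Call $(R_1,R_2)$ \emph{reliable} if there are deterministic MAC codes of length $n$, for messages of $\lfloor nR_1\rfloor$ and $\lfloor nR_2\rfloor$ bits, whose average error probability tends to 0. Eve plays no part in this notion.

\begin{thm}[Ahlswede \cite{ahlswede}, Liao \cite{liao}]
\label{thm:mac}
The closure $\mathcal C$ of the set of reliable pairs is the closed convex hull of the nonnegative pairs that satisfy
\[
R_1\le I(X_1;Y|X_2),\quad R_2\le I(X_2;Y|X_1),\quad R_1+R_2\le I(X_1,X_2;Y)
\]
for some independent single-letter inputs $X_1,X_2$.
\end{thm}

No secret communication is possible if, for example, $Z=Y$. So we must assume that both users can have a positive secrecy rate, however small.

\begin{asm}
For some $r>0$ there are codes of every length $m$, with independent stochastic encoders, for independent uniform messages $M^{(1)},M^{(2)}$ of $\lfloor mr\rfloor$ bits each, such that Bob's error probability tends to 0 and $I(M^{(1)},M^{(2)};Z^m)=o(m)$. Here $Z^m$ is Eve's output block.
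\end{asm}

Such a code can carry shorter messages if they are padded with private random bits. Assumption (P) is implicit in \cite{ss}, where a code of this kind occupies the first part of every slot, and we show in Section \ref{sec:main} that it is necessary.

\begin{rem}
By \cite{yassaee}, (P) holds if some independent inputs satisfy
\[
I(X_1;Y|X_2)>I(X_1;Z),\quad I(X_2;Y|X_1)>I(X_2;Z),\quad I(X_1,X_2;Y)>I(X_1,X_2;Z).
\]
The region quoted in \cite{ss} has $I(X_1;Z)+I(X_2;Z)$ in place of $I(X_1,X_2;Z)$. That form does not guarantee a wiretap code, as $Y=Z=X_1\oplus X_2$ shows. For this reason we state (P) in terms of the code itself.
\end{rem}

\section{Enhancing the Secrecy-Rate Region with a Reused Key}
\label{sec:main}

The next theorem contains both theorems of \cite{ss} on attaining $\mathcal C$ over the discrete memoryless channel.

\begin{thm}
\label{thm:main}
Assume (P) and fix any $N\ge0$. The secrecy-rate region under \eqref{eq:single}, under \eqref{eq:window}, or under both together is the Shannon capacity region $\mathcal C$.
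\end{thm}

\begin{proof}
Let $(R_1,R_2)$ be reliable, and choose an integer $\lambda\ge1$ with $\lambda r\ge (N+1)\max(R_1,R_2)$.

\textit{Coding Scheme}: User $i$ draws a uniform key $K^{(i)}=(K_0^{(i)},\ldots,K_N^{(i)})$, made of $N+1$ blocks of $\lfloor nR_i\rfloor$ bits. The first $\lambda$ slots carry only the keys, sent with the code of length $\lambda n$ from (P). Bob decodes them as $\widehat K$, and Eve sees $E=Z_{1:\lambda}$. Thus
\[
\Pr(\widehat K\ne K)\to0,\qquad I(K;E)=o(n).
\]
In each slot $t>\lambda$, user $i$ sends the ciphertext
\begin{equation}
V_t^{(i)}=W_t^{(i)}\oplus K^{(i)}_{t\bmod (N+1)} \label{eq:pad}
\end{equation}
with the ordinary MAC code. Bob decodes $V_t$ and adds the corresponding block of $\widehat K$. The pair $V_t$ is uniform, so his error probability is at most that of the MAC code plus $\Pr(\widehat K\ne K)$. This bound tends to 0 and does not depend on $t$.

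\textit{Leakage Rate Analysis}: Fix $k>\lambda$, put $V=(V_{\lambda+1},\ldots,V_k)$, and let $S$ be any set of at most $N+1$ consecutive slots in $\{\lambda+1,\ldots,k\}$. Let $K_S$ list the key blocks used in these slots. We need two facts.
\begin{itemize}
\item[(i)] $V$ is independent of $(K,E)$. Indeed, given any value of $(K,E)$ the messages are jointly uniform, and \eqref{eq:pad} shifts them by a constant.
\item[(ii)] $H(W_S)=H(K_S)$. Indeed, no key block is used twice within $S$, so $W_S$ and $K_S$ are uniform strings of the same length.
\end{itemize}
Therefore
\begin{align}
I(W_S;Z_{1:k},X_k)&\overset{(a)}{\le} H(W_S)-H(W_S\mid V,E)\nonumber\\
&\overset{(b)}{=}H(W_S)-H(K_S\mid V,E)\nonumber\\
&\overset{(c)}{=}H(K_S)-H(K_S\mid E)\nonumber\\
&\le I(K;E)=o(n). \label{eq:key}
\end{align}
Step $(a)$ is data processing: the inputs in slots $\lambda+1,\ldots,k$ are functions of $V$ and the channel is memoryless, so $W_S\to(V,E)\to(Z_{1:k},X_k)$ is a Markov chain. Step $(b)$ holds because $W_S=V_S\oplus K_S$, and $(c)$ uses (i) and (ii).

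The bound does not depend on $k$ or $S$, and the messages of the first $\lambda$ slots are empty. Taking $S=\{l\}$ gives \eqref{eq:single}. Taking for $S$ the part of the current window after slot $\lambda$ gives \eqref{eq:window}, since by the chain rule each of its three quantities is at most $I(W_S;Z_{1:k},X_k)$. So every reliable pair is achievable under both criteria.

\textit{Converse}: Take a scheme for an achievable pair and consider slot $t=\lambda+1$. The private randomness, the earlier messages and Bob's earlier outputs are together independent of $W_t$. Fix a value of them for which the conditional error probability is at most $\epsilon$. Slot $t$ is then a deterministic MAC code, so the pair is reliable. Taking closures and using Theorem \ref{thm:mac} completes the proof.
\end{proof}

\begin{rem}[\textbf{Necessity of (P)}]
Suppose a pair with $R_1,R_2>0$ is achievable under either criterion. View the first $\lambda+1$ slots as one codeword for $W_{\lambda+1}$, counting earlier messages as private randomness. This is a wiretap code with vanishing error probability and leakage $o(n)$. Filling out other lengths with constant inputs gives (P) for any positive $r<\min(R_1,R_2)/(\lambda+1)$.
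\end{rem}

\begin{rem}[\textbf{Strong secrecy}]
Theorem \ref{thm:main} remains true with $\epsilon$ in place of $n\epsilon$ in \eqref{eq:single} and \eqref{eq:window}. By \eqref{eq:key} it suffices to have the code in (P) with leakage $o(1)$. We use the single user theorem of \cite{csiszar} (see also \cite[Ch.~17]{ck}): on a discrete memoryless wiretap channel $U\to(Y,Z)$, every rate below $I(U;Y)-I(U;Z)$ is achievable with error probability and leakage tending to 0.

By (P) and Fano's inequality, we can fix $m$ with $I(M^{(i)};Y^m)>I(M^{(i)};Z^m)$ for $i=1,2$. While the other user sends fresh dummy messages, $M^{(i)}\to(Y^m,Z^m)$ is a discrete memoryless wiretap channel, so user $i$ has a positive strong secrecy rate. Let the users take turns. The two turns are independent, so their leakages add, and the total is $o(1)$.
\end{rem}

\begin{rem}[\textbf{What is not hidden}]
If Eve can decode the ciphertexts, she learns $W_t\oplus W_{t+N+1}$. Criteria \eqref{eq:single} and \eqref{eq:window} permit this, and the scheme of \cite{ss} likewise exposes sums of old and new message bits. Both schemes rely on the messages being independent and uniform.
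\end{rem}

\section{Discrete Memoryless MAC-WT with a Growing Key}
\label{sec:grow}

The scheme above is designed for a given $N$, which is all that Theorem \ref{thm:main} requires. The buffer of \cite{ss} grows without bound, so one scheme there eventually serves every $N$. We obtain this too by letting the period grow.

\begin{thm}
\label{thm:grow}
Assume (P), let $(R_1,R_2)$ be reliable and let $\alpha>0$. There are schemes with slots of $n+\lceil\alpha n\rceil$ channel uses that carry $\lfloor nR_i\rfloor$ bits of user $i$ in all but a fixed number of initial slots, with error probability tending to 0 uniformly over slots, and with the following property. For every $N$ there is a $k_0$, independent of $n$, such that the leakages in \eqref{eq:window} are $o(n)$ uniformly in $k\ge k_0$.
\end{thm}

\begin{proof}
Choose an integer $\mu\ge1$ with $\mu\alpha r\ge\max(R_1,R_2)$. For $j=1,2,\ldots$, the extra $\lceil\alpha n\rceil$ uses of slots $(j-1)\mu+1,\ldots,j\mu$ together carry a fresh pair $K_j$ of key blocks, of $\lfloor nR_i\rfloor$ bits for user $i$, by the code in (P). These transmissions are independent of each other. Eve's output $E_j$ from the $j$th satisfies $I(K_j;E_j)\le\delta_n$, where $\delta_n=o(n)$.

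From slot $\mu^2+1$ on, the other $n$ uses carry padded messages as in \eqref{eq:pad}, but with the key blocks taken in rounds:
\[
K_1;\quad K_1,K_2;\quad K_1,K_2,K_3;\quad\ldots
\]
Block $K_j$ is first used in slot $\mu^2+j(j+1)/2>j\mu$, after it has been delivered. So the error probability in a slot is at most that of one MAC code plus that of one wiretap code.

The uses of a block in rounds $j$ and $j+1$ are $j$ slots apart. Hence a window $S=\{k-N,\ldots,k\}$ lying after round $N$ uses $N+1$ distinct blocks $K_S$. Let $E$ consist of Eve's outputs from the extra uses up to slot $k$, together with the inputs in the extra uses of slot $k$. Those inputs belong to the transmission of a block that has not yet been used. By Lemma A.1 and the independence of the key transmissions,
\[
I(W_S;Z_{1:k},X_k)\le I(K_S;E)\le (N+1)\delta_n. \qedhere
\]
\end{proof}

\section{Fading MAC-WT}
\label{sec:fading}

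Now let
\[
Y=\widetilde H_1X_1+\widetilde H_2X_2+\xi,\qquad
Z=\widetilde G_1X_1+\widetilde G_2X_2+\zeta,
\]
where the noises are independent standard Gaussians. (Other noise variances are absorbed into the gains.) The gains are real, constant within a slot and i.i.d.\ across slots. Put $H_i=\widetilde H_i^2$, $G_i=\widetilde G_i^2$ and $c(x)=\frac12\log(1+x)$.

The users and Bob know all the current gains, and the message lengths may depend on them. Eve is given the whole gain sequence $\Gamma$, so leakages are conditioned on $\Gamma$. The long term average of the expected power of user $i$ may not exceed $\overline P_i>0$.

\begin{thm}
\label{thm:fading}
In this model, suppose that $\Pr(H_i>G_i)>0$ for $i=1,2$. Fix $N\ge 0$, nonnegative functions $P_i$ of the current gains with $\mathsf E[P_i]\le\overline P_i$, and nonnegative rates with
\begin{equation}
R_1<\mathsf E\,c(H_1P_1),\quad R_2<\mathsf E\,c(H_2P_2),\quad R_1+R_2<\mathsf E\,c(H_1P_1+H_2P_2). \label{eq:fading}
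\end{equation}
For all large $n$ there are schemes that meet the power constraints and almost surely have long term average rates at least $R_1$ and $R_2$. Uniformly over slots, their error probability tends to 0 and their leakages in \eqref{eq:single} and \eqref{eq:window} are $o(n)$.
\end{thm}

\begin{proof}
We use two classical results. The Gaussian MAC with unit noise and received powers $Q=(Q_1,Q_2)$ has as its capacity region the pentagon $\Pi(Q)$ given by $\rho_i\le c(Q_i)$ and $\rho_1+\rho_2\le c(Q_1+Q_2)$ \cite[Ch.~15]{cover}. The Gaussian wiretap channel with unit noises, power $P>0$ and power gains $h>g$ has secrecy capacity $c(hP)-c(gP)>0$ \cite{leung}.

\textit{MAC Codes}: By monotone convergence, choose functions $Q_i$ of the gains, taking finitely many values, such that $0\le Q_i\le H_iP_i$ and \eqref{eq:fading} still holds with $Q_i$ in place of $H_iP_i$. The two dominant corners of this averaged pentagon are the means of the corresponding corners of $\Pi(Q)$. Hence a suitable convex combination $\rho(Q)$ of the latter has $\mathsf E\rho_i(Q)>R_i$ for $i=1,2$. Shrink $\rho$ by a factor close enough to 1 to keep these inequalities. For each value of $Q$ take a MAC code with $b_i(Q)=\lfloor n\rho_i(Q)\rfloor$ bits and vanishing error probability. User $i$ runs this code by dividing its codeword by $\widetilde H_i$, and is silent if $Q_i=0$. This takes power at most $P_i$.

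\textit{Keys}: User $i$ draws a uniform key of $N+1$ blocks of $\max_Q b_i(Q)$ bits. Choose $h_i>g_i>0$ such that the event $\{H_i\ge h_i,\ G_i\le g_i\}$ has positive probability, and call a slot \emph{good} for user $i$ when it occurs. Suppose that in such a slot user $i$ sends $\sqrt{h_i}\,u/\widetilde H_i$ and the other user is silent. Then Bob receives $\sqrt{h_i}\,u+\xi$, and Eve receives a degraded version of $\sqrt{g_i}\,u+\zeta$. The key has $O(n)$ bits, so a Gaussian wiretap code of power $\overline P_i$ over a fixed number of good slots delivers it with vanishing error probability and leakage $o(n)$. User 1 does this first and user 2 second, and both are silent while waiting for good slots. This phase ends almost surely, at a time determined by $\Gamma$. Given $\Gamma$ the two transmissions are independent, so Eve's output $E$ from the phase satisfies $I(K;E\mid\Gamma)=o(n)$.

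\textit{Messages}: In each later slot $t$, user $i$ pads a message of $b_i(Q)$ bits with the first $b_i(Q)$ bits of key block $t\bmod(N+1)$, and sends the result with the MAC code for the current $Q$. The key phase uses finite energy, so the power constraints hold. The rates follow from the strong law of large numbers. The error probability in a slot is at most that of the keys plus the largest among the finitely many MAC codes. Given $\Gamma$, all lengths are fixed and no key bit is used twice in a set $S$ of at most $N+1$ consecutive slots. For such an $S$ within $\{1,\ldots,k\}$, apply Lemma A.1 for each value of $\Gamma$ and average:
\[
I(W_S;Z_{1:k},X_k\mid\Gamma)\le I(K;E\mid\Gamma)=o(n). \qedhere
\]
\end{proof}

\begin{rem}
A version in which the users do not know the gains is also stated in \cite{ss}. We do not claim it, and in the present model it would need a further hypothesis. If Eve's gains are an independent copy of Bob's and the inputs depend on neither, then Eve decodes as well as Bob does.
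\end{rem}

\section{Conclusions}
\label{sec:concl}

When the messages are independent and uniform, a periodic pad makes every window of one period as secret as the key. Consequently, if both users of a discrete memoryless MAC-WT can have a positive secrecy rate, one wiretap transmission followed by ordinary MAC coding secures the recent messages throughout the Shannon capacity region. The same estimate applies to a growing period, and to fading with known gains under the hypothesis of Theorem \ref{thm:fading}.

\section*{Appendix}

The following is \eqref{eq:key} for an arbitrary assignment of key bits to message bits. It is used only in Sections \ref{sec:grow} and \ref{sec:fading}, where $W$ consists of all message bits up to slot $k$ and $O=(Z_{1:k},X_k)$.

\begin{lemA}
Let $W$ and $K$ be finite uniform bit strings and $E$ a random variable, with $W$ independent of $(K,E)$. Let $V_j=W_j\oplus K_{\pi(j)}$, where $\pi$ is a fixed map from positions of $W$ to positions of $K$, and let $W\to(V,E)\to O$ be a Markov chain. If $\pi$ is one-to-one on a set $J$ of positions, then
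\[
I(W_J;O)\le I(K_{\pi(J)};E).
\]
\end{lemA}

\begin{proof}
Given $(K,E)$ the string $V$ is uniform, so it is independent of $(K,E)$. The strings $W_J$ and $K_{\pi(J)}$ both have entropy $|J|$, and they determine each other given $V$. Hence
\[
I(W_J;O)\le |J|-H(W_J\mid V,E)=|J|-H(K_{\pi(J)}\mid E)=I(K_{\pi(J)};E). \qedhere
\]
\end{proof}

\end{document}
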